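# Ghost Edges and Their Cusps in Wiener Inverse Image Deblurring

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LPA-ICI deblurring algorithm ends with a Wiener inverse whose signal spectrum is the unsmoothed squared Fourier modulus of a pilot estimate. We ask whether this stage is local and show that it is not. We use a periodic white noise model, a nonvanishing transfer function with isotropic power decay, and a fixed regularization parameter. The image is piecewise constant and consists of smooth, positively curved convex objects with almost any sizes and positions. As the noise vanishes, the squared bias concentrates on the true edges and on a dense family of ghost edges. If two objects have nonproportional width functions, the cusps of the ghosts are also dense, and the maximum modulus of the estimate over every open set tends to infinity in probability. This holds for the exact spectrum and for every sufficiently accurate pilot, including an LPA-ICI pilot that itself converges at a nearly parametric rate away from the edges. Scale selection with a bounded or logarithmic threshold does not prevent it. Every deterministic shift-invariant filter whose mean-squared error is asymptotically minimal among such filters diverges in the same way. An oracle filter with an averaged spectrum stays bounded and asymptotically loses less than 0.45 dB.**

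***Index Terms*—Caustics, deblurring, ghost edges, intersection of confidence intervals (ICI), localization, Wiener filter.**

## I. INTRODUCTION

LET an image $y$ on the torus $\mathbb T=\mathbb R^2/2\pi\mathbb Z^2$ be observed after circular blurring and addition of noise. Capital letters denote coefficients in the orthonormal basis $e^{ik\cdot x}/2\pi$, and the data are

$$Z(k)=V(k)Y(k)+\sigma\eta(k),\qquad k\in\Omega=\{k\in\mathbb Z^2:|k|\le 1/\sigma\}.\tag{1}$$

Here $V$ is a known transfer function and the $\eta(k)$ are the coefficients of real standard Gaussian white noise. The limit $\sigma\to0$ models a refining pixel grid, with $\Omega$ in the role of the Nyquist band.

Katkovnik, Egiazarian, and Astola [1] restore $y$ in two stages. Each combines local polynomial approximation (LPA) with the intersection of confidence intervals (ICI) rule [2], [3]. The first stage, the regularized inverse (RI), gives a pilot $\tilde y$. The second, the regularized Wiener inverse (RWI), uses the filter

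$$\tilde T(k)=\frac{\overline{V(k)}\,|\tilde Y(k)|^2}{|V(k)\tilde Y(k)|^2+\varepsilon^2\sigma^2}.\tag{2}$$

The same arrangement was later adopted in BM3D deblurring [4].

The purpose of ICI is to make the accuracy at a point depend on the image near that point. However, $|\tilde Y|^2$ records the relative positions of all the edges in the picture. Can distant edges spoil the final estimate in a region where the image is constant? The analysis in [1] does not decide this, because its integrability condition on $Y$ excludes discontinuous images.

Several related effects are known. On images with edges, linear methods have a slower global rate than wavelet methods [5], but this does not locate the error. Ringing caused by regularizing the inverse of $V$ is treated in [6]. The effect studied here occurs even for $V\equiv1$. Spherical Fourier sums of piecewise smooth functions feel the caustics of the edges, yet in two dimensions they converge away from the edges [7], [8]. Thresholded Fourier series can diverge almost everywhere for specially constructed functions [9]. Artifacts produced by a nonlinearity in the data have been analyzed microlocally in tomography (e.g., [10]). The closest mechanism is found in crystallography [11] and optical correlation [12], where a nonlinear function of a Fourier transform is known to create false peaks at integer combinations of the true positions.

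We find the counterpart of those peaks for curved edges. They become curves, and the curves can have cusps. The Wiener estimate diverges at a cusp, and ICI does not remove the divergence. For almost every placement of, say, a disc and a noncircular ellipse, the cusps are dense. The second stage then turns a bounded, spatially adaptive pilot into an estimate that is unbounded on every open set. To our knowledge, this failure of localization has not been established before.

Section II describes the estimates and the ghost edges. Section III states the results, and Section IV gives examples. The proofs are in the Appendix.

## II. ADAPTIVE DEBLURRING AND GHOST EDGES

### A. RI and RWI Estimates

Each stage uses an inverse filter $T'$ and real smoothing kernels with multipliers $G_{q,j}$, where $q$ is the direction and $j$ is the scale. The estimate $\hat y_{q,j}$ has coefficients $G_{q,j}T'Z$ on $\Omega$ and zero elsewhere. Its nominal variance is

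$$\sigma_{q,j}^2=(\sigma/2\pi)^2\sum_{k\in\Omega}|G_{q,j}(k)T'(k)|^2 .$$

For each $x$ and $q$, ICI selects the largest $j^+$ for which the intervals $\hat y_{q,j}(x)\pm\Gamma\sigma_{q,j}$, $j\le j^+$, have a common point. The output is a convex combination of the selected directional estimates. In [1] the weights are proportional to the inverse variances, but any weights are allowed here.

For $\hat y_{\rm RI}$ we take $T'=1/V$ and $\Gamma=\Gamma_1$. For $\hat y_{\rm RWI}$ we take $T'=\tilde T$ with a fixed $\varepsilon>0$, and $\Gamma=\Gamma_2$. The real pilot $\tilde y$ may depend on the data in any way. Of the second-stage kernels we require only that $|G_{q,j}|\le C$ and $G_{q,1}\equiv1$. The latter is the one-pixel window of [1].

Write $u=\hat y_{q,1}$ for the Wiener output before scale selection. The *ideal* filter and output, obtained with $\tilde y=y$, are denoted by $T$ and $u^*$.

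### B. Ghost Edges

An *oval* is a convex body whose boundary is $C^\infty$ and has positive curvature. We consider the periodization of

$$y=y_0+\sum_{l=1}^N y_l\,1_{K_l},\tag{3}$$

where $N\ge1$, the $K_l$ are ovals, the $y_l$ are real constants, and $y_1,\dots,y_N\neq0$.

Let $\omega=(\cos\theta,\sin\theta)$ and $\omega^\perp=d\omega/d\theta$. Denote by $x_{2l-1}(\theta)$ and $x_{2l}(\theta)$ the points of $\partial K_l$ with outer normals $\omega$ and $-\omega$. Then $x_j'=r_j\omega^\perp$, where $|r_j|$ is the radius of curvature, $r_j>0$ for odd $j$, and $r_j<0$ for even $j$. The *width function* of $K_l$ is $w_l=\omega\cdot(x_{2l-1}-x_{2l})$.

For $n\in\mathbb Z^{2N}$ put

$$\gamma_n=\sum_j n_jx_j,\qquad R_n=\sum_j n_jr_j,\qquad\text{so that}\quad\gamma_n'=R_n\omega^\perp .$$

Let $\Lambda_p=\{n:\sum_jn_j=p\}$. We regard the curves $\gamma_n$, $n\in\Lambda_1$, as lying on $\mathbb T$. The coordinate vectors $n$ give the true edges, and we call the other curves *ghost edges*. In geometry such Minkowski combinations are called hedgehogs [13]. A point $\gamma_n(\theta)$ with $n\in\Lambda_1$ and $R_n(\theta)=0$ will be called a *cusp*.

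### C. Idea of the Analysis

For $\xi\ne0$ with argument $\theta$, let $\psi_j(\xi)=\xi\cdot x_j(\theta)$. This function is homogeneous of degree one, and $\nabla\psi_j=x_j(\theta)$. The classical expansion of the Fourier transform of an oval [14] gives, with $\psi=(\psi_j)$,

$$Y(k)=|k|^{-3/2}S(\theta,\psi(k))+O(|k|^{-5/2}),\qquad S(\theta,\phi)=\sum_{j=1}^{2N}a_j(\theta)e^{-i\phi_j}.\tag{4}$$

Here $a_j=y_l|r_j/2\pi|^{1/2}e^{\pm3\pi i/4}$, with the plus sign for $j=2l-1$ and the minus sign for $j=2l$.

The Wiener filter therefore cuts off at frequencies of order $1/\delta$, where

$$\kappa=2\alpha+3,\qquad \delta=(\varepsilon\sigma)^{2/\kappa},$$

and $\alpha$ is the decay exponent of $V$. At the frequency $k=\xi/\delta$, $\xi=s\omega$, its bias is governed by

$$F(\xi,\phi)=\frac{s^{-3/2}S(\theta,\phi)}{1+s^{-\kappa}|S(\theta,\phi)|^2}=\sum_{n\in\Lambda_1}c_n(\xi)e^{-in\cdot\phi},\tag{5}$$

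evaluated at $\phi=\psi(k)$. Only $n\in\Lambda_1$ occur, because adding $t$ to every $\phi_j$ multiplies $F$ by $e^{-it}$. The $n$th term has the phase of an edge lying along $\gamma_n$. Its energy is spread over the directions $\theta$, so it accumulates where $\gamma_n$ moves slowly.

## III. ASYMPTOTIC THEORY

We work under three conditions.

1) $V(-k)=\overline{V(k)}\ne0$ for all $k$, and $|k|^\alpha|V(k)|\to1$ as $|k|\to\infty$, for some $\alpha\ge0$.
2) The image is of the form (3).
3) For each nonzero $n\in\Lambda_0$, the plane curve $\gamma_n$ misses $2\pi\mathbb Z^2$.

Condition 3) says that two different curves $\gamma_n$, $n\in\Lambda_1$, never reach the same point of $\mathbb T$ at the same $\theta$.

All limits are for $\sigma\to0$. We write $L=\ln(1/\sigma)$ and $\|\cdot\|$ for the $L^2$ norm. "With high probability" means with probability tending to one. The positive constants $c,C$ do not depend on $\sigma$.

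*Proposition 1:* Fix ovals $K_l^0$ and let $K_l=\lambda_lK_l^0+t_l$, with sizes $\lambda_l>0$ and positions $t_l\in\mathbb R^2$.

a) Condition 3) holds for almost all sizes and positions.

b) The ghost edges are always dense in $\mathbb T$.

c) If two of the ovals have nonproportional width functions, then for all sizes and almost all positions the cusps are dense in $\mathbb T$.

We call the pilot *$\rho$-accurate* if $\rho=\rho(\sigma)\to0$ is deterministic and

$$L\,\|\tilde y-y\|^2\le\rho\,\delta\quad\text{with high probability.}\tag{6}$$

The ideal pilot has $\rho=0$. The next result locates the error of the Wiener filter.

*Proposition 2:* Let 1)–3) and (6) hold. For every continuous $f$ on $\mathbb T$,

$$\frac1\delta\int_{\mathbb T}f\,|u-y|^2dx\ \to\ \sum_{n\in\Lambda_1}\int_0^{2\pi}f(\gamma_n(\theta))E_n(\theta)\,d\theta+\nu\int_{\mathbb T}f\,dx\tag{7}$$

in probability. The constant $\nu$ is due to the noise, and

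$$E_n(\theta)=\int_0^\infty|c_n(s\omega)|^2s\,ds>0\qquad\text{for all }n\in\Lambda_1\text{ and all }\theta .$$

Thus every arc of every ghost carries error of the same order as the true edges. Our main result concerns the final adaptive estimate.

*Proposition 3:* Let 1)–3) and (6) hold, and let $\Gamma_2=o(\delta^{-1/2})$. For every nonempty open $U\subset\mathbb T$ there is $c>0$ such that, with high probability,

$$\sup_U|\hat y_{\rm RWI}-y|\ge c,\qquad\int_U|\hat y_{\rm RWI}-y|^2dx\ge c\,\delta .\tag{8}$$

If $U$ contains a cusp, then also

$$\sup_U|\hat y_{\rm RWI}-y|\ge c\,(\delta^{1/3}+\rho)^{-1/2}\to\infty .\tag{9}$$

By Proposition 1, if two of the ovals have nonproportional widths, then for almost all sizes and positions (9) holds on every nonempty open set.

The first stage can supply a pilot satisfying (6). Take finitely many real kernels $g_q\in C_c^\infty(\mathbb R^2)$ of integral one, supported in the unit disc. They may be one-sided. Fix $0<\beta<1/(2\alpha+2)$ and put

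$$G_{q,j}(k)=\int g_q(x)e^{-ih_jk\cdot x}dx,\qquad h_j=2^{j-1}\delta^{1+\beta},\qquad\Gamma_1=7\sqrt L,$$

using all $j\ge1$ with $h_j\le1$. Let $d(x)$ be the distance from $x$ to the true edges.

*Proposition 4:* Under 1) and 2), with high probability, $\|\hat y_{\rm RI}\|_\infty\le C$,

$$|\hat y_{\rm RI}(x)-y(x)|\le C\sigma\sqrt L\,d(x)^{-\alpha-1}\quad\text{for all }x\text{ with }d(x)>h_1,\tag{10}$$

and $\|\hat y_{\rm RI}-y\|^2\le C\delta^{1+\beta}$. Hence this pilot is $\rho$-accurate with $\rho=CL\delta^\beta$.

The proof is the usual ICI argument [2], [3]. It is included so that (8) and (9) apply to a fully data-driven estimate.

Finally, we show that the divergence is forced by mean-square optimality. For a deterministic real shift-invariant filter $T'$ on $\Omega$, which may depend on $y$ and $\sigma$, let $\mathcal R(T')$ be the expected squared $L^2$ error of its output. The minimum $\mathcal R^*$ is attained by the ideal filter with $\varepsilon=1$.

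*Proposition 5:* Let 1)–3) hold and let $\varepsilon=1$.

a) If $\mathcal R(T')\le(1+\rho)\mathcal R^*$ with $\rho\to0$, then the conclusions of Proposition 3 hold for the output of $T'$.

b) Put $P(\theta)=\sum_j|a_j(\theta)|^2$ and

$$W(s\omega)=\frac{P(\theta)}{P(\theta)+s^\kappa},\qquad T^\circ(k)=\frac{W(\delta k)}{V(k)} .$$

With high probability the output of $T^\circ$ is bounded by a constant. It converges to $y$ in probability, uniformly on compact sets that miss the true edges. Moreover,

$$\lim\frac{\mathcal R(T^\circ)}{\mathcal R^*}\le\Big(\int_0^\infty t^{1-1/\kappa}e^{-t}dt\Big)^{-1}<1.108 .\tag{11}$$

The filter $T^\circ$ replaces $|S|^2$ by its average over the phases. By (11), the oscillations of the spectrum, which create the ghosts, are worth less than 0.45 dB.

## IV. EXAMPLES

For a single disc of radius $r$, the ghosts are the concentric circles of radii $3r,5r,7r,\dots$. Condition 3) holds if $(r/\pi)^2$ is irrational. There are no cusps, but the lower bounds (8) apply.

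Now let $K_1$ be a disc of radius $r$ centered at $t_1$, and let $K_2$ be an ellipse with semiaxes $a>b$ centered at $t_2$. If $b^2/a<2r<a^2/b$, the ghost $2x_1-x_3$ has four cusps. They lie within distance $2r+a$ of $2t_1-t_2$. For small, well-separated objects this is in the empty background, and no wrap-around is involved.

Table I gives the resulting bounds for almost all sizes and positions of a disc and a noncircular ellipse.

**TABLE I**
MAXIMUM ERROR ON AN OPEN SET WHOSE CLOSURE MISSES THE EDGES

| Estimate | $\alpha=0$, $\beta=2/5$ | $\alpha=1$, $\beta=1/5$ |
|---|---|---|
| RI | $\le C\sigma\sqrt L$ | $\le C\sigma\sqrt L$ |
| RWI, ideal pilot | $\ge c\,\sigma^{-1/9}$ | $\ge c\,\sigma^{-1/15}$ |
| RWI, RI pilot | $\ge c\,\sigma^{-1/9}$ | $\ge c\,\sigma^{-1/25}/\sqrt L$ |

These lower bounds grow slowly, and we have not estimated their constants or run simulations. They do not contradict the good finite-size results reported in [1].

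## V. CONCLUSION

For generic images made of ovals, a Wiener inverse with an unsmoothed signal spectrum is not local. It creates a dense family of ghost edges and diverges at their cusps. Neither a perfect pilot nor ICI with the usual thresholds prevents this. At the oracle level, averaging the spectrum restores locality at a small cost in mean-squared error.

We do not know whether the exponent $1/6$ that (9) gives for the ideal pilot is exact. Transfer functions with zeros, and parameters $\varepsilon$ tending to zero, are not covered. Our proofs of density use the periodic boundary conditions.

## APPENDIX

### A. Proof of Proposition 1

a) It suffices to treat one nonzero $n\in\Lambda_0$ and one $z\in2\pi\mathbb Z^2$. Suppose that $n_{2l-1}+n_{2l}\ne0$ for some $l$. Then $t_l$ translates the curve $\gamma_n$, a null set, by a nonzero multiple of $t_l$. So the curve misses $z$ for almost all $t_l$.

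Otherwise $\omega\cdot\gamma_n=\sum_ln_{2l-1}\lambda_lw_l^0$, where $w_l^0>0$ is the width of $K_l^0$ and, say, $n_1\ne0$. Write

$$\omega\cdot(\gamma_n-z)=n_1w_1^0\,(\lambda_1-g),$$

where $g(\theta)$ is smooth and does not depend on $\lambda_1$. If $\gamma_n(\theta)=z$, the left side and its derivative $\omega^\perp\cdot(\gamma_n-z)$ both vanish at $\theta$. Then $\lambda_1$ is a critical value of $g$. Such values form a null set by Sard's theorem. In both cases Fubini's theorem finishes the proof.

b) Take $n=(m+1,-m,0,\dots,0)$ and a $\theta$ for which $\omega^\perp$ has irrational slope. As $m\to\infty$, uniformly for bounded $t$,

$$\gamma_n(\theta+t/m)=\gamma_n(\theta)+t\,(r_1-r_2)(\theta)\,\omega^\perp+O(1/m).$$

Every sufficiently long segment of this slope meets a prescribed disc in $\mathbb T$, wherever it starts. This proves b).

c) Let the two ovals be $K_1$ and $K_2$. We have $r_{2l-1}-r_{2l}=w_l+w_l''$. If $r_1-r_2=c(r_3-r_4)$, then $w_1-cw_2$ is a first harmonic of period $\pi$, hence zero, which is excluded. So there are positive integers $a,b$ for which $a(r_1-r_2)-b(r_3-r_4)$ takes both signs.

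For $m\ge1$ let

$$n=(1-m,0,m,0)+M_m(a,-a,-b,b),$$

padded with zeros. For a large enough integer $M_m$, the function $R_n$ takes both signs and so vanishes at some $\theta_m$. Neither $M_m$ nor $\theta_m$ depends on the positions. The resulting cusp is $X_m=z_m+mt_2$, with $z_m$ independent of $t_2$.

For $k\ne0$ the functions $e^{ik\cdot X_m}$ of $t_2\in\mathbb T$ are orthogonal. Their average over $m\le M$ thus has mean square $1/M$, and it tends to zero almost everywhere as $M$ runs through the squares. By Weyl's criterion along this subsequence, $(X_m)$ is dense for almost all $t_2$. ∎

### B. The Ideal Filter and Phase Averaging

Set $T=0$ off $\Omega$ and write $u^*=y-b+\zeta$. Here $b$ has coefficients $B=Y-TVY$, and $\zeta$ has coefficients $\sigma T\eta$. With $t=|VY|/(\varepsilon\sigma)$, we have on $\Omega$

$$B=\frac{Y}{1+t^2},\qquad T=\frac1V\,\frac{t^2}{1+t^2}.$$

So $|B|$ and $\sigma|T|$ are at most $C|Y|$ everywhere, and at most $C\sigma/|V|$ on $\Omega$. Since $\sigma/\delta\to0$, condition 1) and (4) give

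$$|B(k)|+\sigma|T(k)|\le C\delta^{3/2}(1+\delta|k|)^{-3/2}.\tag{12}$$

They also give, uniformly for $\delta k$ in compact subsets of $\mathbb R^2\setminus\{0\}$,

$$\delta^{-3/2}B(k)=F(\delta k,\psi(k))+o(1),\qquad\delta^{-3/2}\sigma|T(k)|=H(\delta k,\psi(k))+o(1),\tag{13}$$

where $H=\varepsilon^{-1}s^\alpha|S|^2/(s^\kappa+|S|^2)$. As $F$ is smooth, the series (5) converges absolutely and uniformly on such sets.

*Lemma 1:* For all $n\in\Lambda_1$ and all $\theta$, we have $c_n(s\omega)\ne0$ for large $s$.

*Proof:* For large $s$,

$$F=s^{-3/2}\sum_{m\ge0}(-s^{-\kappa})^mS^{m+1}\bar S^m .$$

Split $n=n^+-n^-$ into positive and negative parts. The harmonic $e^{-in\cdot\phi}$ first occurs at $m=\sum_jn_j^-$. Its coefficient in $S^{m+1}\bar S^m$ is then a positive integer times $\prod_ja_j^{n_j^+}\bar a_j^{\,n_j^-}\ne0$. This term dominates as $s\to\infty$. ∎

*Lemma 2:* Let 3) hold, let $0\ne n\in\Lambda_0$, and let $f$ have finite support in $\{|k|\ge c/\delta\}$. With $\mathbf e_1,\mathbf e_2$ the coordinate vectors,

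$$\Big|\sum_kf(k)e^{in\cdot\psi(k)}\Big|\le C_n\sum_k\Big(\delta|f(k)|+\sum_{p=1}^2|f(k+\mathbf e_p)-f(k)|\Big).$$

*Proof:* Put $X(k)=e^{in\cdot\psi(k)}$ and $d_p(k)=e^{i\mathbf e_p\cdot\gamma_n(\arg k)}-1$. By Taylor's formula,

$$X(k+\mathbf e_p)-X(k)=d_p(k)X(k)+O(\delta).$$

By 3), $|d_1|^2+|d_2|^2$ is bounded away from zero. So $m_p=\bar d_p/(|d_1|^2+|d_2|^2)$ is smooth and homogeneous of degree zero, and

$$X(k)=\sum_pm_p(k)\big(X(k+\mathbf e_p)-X(k)\big)+O(\delta).$$

Multiply by $f$ and sum by parts, noting that the differences of $m_p$ are $O(\delta)$. ∎

Let $\langle\cdot\rangle$ denote the mean over $\phi\in[0,2\pi]^{2N}$. Suppose $\Phi(\xi,\phi)$ is continuous, compactly supported in $\xi\ne0$, periodic in $\phi$, and unchanged by a common shift of all the $\phi_j$. Then $\Phi$ is a uniform limit of finite sums of terms $f(\xi)e^{in\cdot\phi}$, with $n\in\Lambda_0$ and smooth $f$ supported in a fixed annulus. Lemma 2 therefore gives

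$$\delta^2\sum_k\Phi(\delta k,\psi(k))\to\int\langle\Phi\rangle\,d\xi .\tag{14}$$

### C. Effect of the Pilot and of ICI

*Lemma 3:* Under (6), with high probability,

$$\|u-u^*\|^2\le C\rho\delta,\qquad\|\hat y_{\rm RWI}-u\|_\infty\le C\Gamma_2\sqrt\delta .$$

*Proof:* Let $\tilde t=|V\tilde Y|/(\varepsilon\sigma)$. Since $(t+\tilde t)^2\le(1+t^2)(1+\tilde t^2)$, we have on $\Omega$

$$|\tilde T-T|=\frac{|\tilde t-t|(\tilde t+t)}{|V|(1+t^2)(1+\tilde t^2)}\le\frac{|\tilde Y-Y|}{\varepsilon\sigma\sqrt{1+t^2}} .\tag{15}$$

Also $|Z|\le\varepsilon\sigma t+\sigma|\eta|$, so

$$|(\tilde T-T)Z|\le|\tilde Y-Y|\,(1+|\eta|/\varepsilon).$$

With high probability $\max_\Omega|\eta|\le C\sqrt L$, which gives the first bound.

By (12) and (15), every nominal deviation satisfies $\sigma_{q,j}\le C(\sqrt\delta+\|\tilde y-y\|)\le C\sqrt\delta$. The selected interval meets the first one, so

$$|\hat y_{q,j^+}-u|\le\Gamma_2(\sigma_{q,1}+\sigma_{q,j^+})\le C\Gamma_2\sqrt\delta.$$

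Convex combination preserves this bound. ∎

### D. Proof of Proposition 2

For fixed $m\in\mathbb Z^2$,

$$\int e^{-im\cdot x}|b|^2dx=\sum_kB(k+m)\overline{B(k)},\qquad\psi_j(k+m)=\psi_j(k)+m\cdot x_j(\theta)+O(1/|k|).$$

By (12), the terms with $\delta k$ outside a sufficiently wide annulus contribute an arbitrarily small multiple of $\delta$. Thus (13), (14), and Parseval's identity give

$$\frac1\delta\int e^{-im\cdot x}|b|^2dx\to\int\Big\langle F\big(\xi,\phi+(m\cdot x_j)_j\big)\overline{F(\xi,\phi)}\Big\rangle d\xi=\sum_{n\in\Lambda_1}\int_0^{2\pi} e^{-im\cdot\gamma_n}E_n\,d\theta .$$

Since $\|b\|^2\le C\delta$, the convergence extends from exponentials to continuous test functions. Lemma 1 gives $E_n>0$.

The field $\zeta$ is stationary, and the same argument yields

$$\delta^{-1}\mathbb E\,\zeta(x)^2\to\nu=(2\pi)^{-2}\int\langle H^2\rangle\, d\xi.$$

By (12), its covariance operator has norm $O(\delta^3)$ and trace $O(\delta)$. Hence $\int f\zeta^2$ and the centered variable $\int fb\zeta$ both have variance $O(\delta^4)$. This proves (7) for $u^*$, and Lemma 3 transfers it to $u$. ∎

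### E. Proof of Proposition 3

We test the error against wave packets of the kind used in [15], with an angular width adapted to the size of $R_n$.

*Lemma 4:* Let 1)–3) hold, let $n\in\Lambda_1$, and let $U$ be an open set containing $\gamma_n(\theta_*)$. There are $c_0,\mu_0>0$ with the following property. For any deterministic $\mu=\mu(\sigma)\in[\delta^{1/3},\mu_0]$, with high probability, every function

$$f=u^*-y+f_1+f_2,\qquad\|f_1\|^2\le c_0\mu\delta,\qquad\|f_2\|_\infty\le c_0,$$

satisfies

$$\sup_U|f|\ge c_0\big(|R_n(\theta_*)|+\mu\big)^{-1/2},\qquad\int_U|f|^2dx\ge c_0\mu\delta .$$

*Proof:*

*1) Packets.* By Lemma 1, choose $\xi_*$ with argument $\theta_*$ and $c_n(\xi_*)\ne0$. Choose a smooth bump $\chi_0\ge0$ supported close to $|\xi_*|$, and a small $\mu_0$, so that

$$|c_n(s\omega)-c_n(\xi_*)|\le\tfrac12|c_n(\xi_*)|,\qquad\gamma_n(\theta)\in U$$

for $s\in\operatorname{supp}\chi_0$ and $|\theta-\theta_*|\le\mu_0$. Let $\chi\ge0$ be a smooth bump supported in $(0,1)$. Put

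$$R=|R_n(\theta_*)|+\mu,\qquad v=(\delta/R)^{1/2},\qquad M=\lfloor\mu/v\rfloor .$$

Then $c\delta^{1/2}\le v\le\delta^{1/3}\le\mu$, so $M\ge\mu/(2v)$. For $0\le m<M$ let $\theta_m=\theta_*+mv$ and

$$A_m(\xi)=\chi_0(\delta|\xi|)\,\chi\big((\arg\xi-\theta_m)/v\big).$$

Let $\varphi_m$ be the function with coefficients $A_m(k)e^{-in\cdot\psi(k)}$.

The $A_m$ have disjoint supports, each comparable to a rectangle with sides $1/\delta$ and $v/\delta\to\infty$. Hence the $\varphi_m$ are orthogonal, and

$$\sum_kA_m(k)\asymp\|\varphi_m\|^2\asymp v\delta^{-2}.\tag{16}$$

All estimates below are uniform in $m$ and $\mu$.

*2) Correlation with the bias.* Insert (13) and (5) into the inner product

$$(b,\varphi_m)=\sum_kB(k)A_m(k)e^{in\cdot\psi(k)}.$$

For fixed $n'\ne n$, the differences of $c_{n'}(\delta k)A_m(k)$ are $O(\delta/v)=O(\delta^{1/2})$, and they vanish outside $O(v\delta^{-2})$ lattice points. By Lemma 2 applied to $n-n'$, the corresponding sum is $o(v\delta^{-2})$. Since (5) converges uniformly,

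$$(b,\varphi_m)=\delta^{3/2}\Big(\sum_kc_n(\delta k)A_m(k)+o(v\delta^{-2})\Big).$$

The choice of $\chi_0$ and $\mu_0$, together with (16), gives for small $\sigma$

$$|(b,\varphi_m)|\ge c_1v\delta^{-1/2}=c_1R^{-1/2}.\tag{17}$$

*3) Localization.* Let $\omega_m=\omega(\theta_m)$ and use the coordinates $\xi=\delta^{-1}(p_1\omega_m+vp_2\omega_m^\perp)$. In them, $A_m$ is supported in a fixed compact subset of $\{p_1>0\}$ and has bounded derivatives of every order. By homogeneity,

$$n\cdot\psi(\xi)-\xi\cdot\gamma_n(\theta_m)=\delta^{-1}p_1\,g(vp_2/p_1),$$

where

$$g(0)=0,\qquad g'(t)=\omega_m^\perp\cdot\big(\gamma_n(\theta_m+\arctan t)-\gamma_n(\theta_m)\big).$$

Thus $g(t)=R_n(\theta_m)t^2/2+t^3g_1(t)$ with $g_1$ uniformly smooth, and the phase equals

$$\frac{R_n(\theta_m)v^2}{\delta}\,\frac{p_2^2}{2p_1}+\frac{v^3}{\delta}\,\frac{p_2^3}{p_1^2}\,g_1(vp_2/p_1).$$

Since $|R_n(\theta_m)|\le CR$ and $v^3\le\delta$, this too has bounded derivatives of every order.

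By integration by parts and Poisson summation, $\varphi_m$ is the periodization of a function that is bounded, for every $D$, by

$$C_D\,v\delta^{-2}\big(1+|z\cdot\omega_m|/\delta+v|z\cdot\omega_m^\perp|/\delta\big)^{-D},\qquad z=x-\gamma_n(\theta_m).$$

The centers $\gamma_n(\theta_m)$ lie in a fixed compact subset of $U$, and $\delta/v\le C\delta^{1/2}$. Consequently,

$$\|\varphi_m\|_1\le C,\qquad\sup_{\mathbb T\setminus U}|\varphi_m|\le C\delta .\tag{18}$$

*4) Conclusion.* Define a seminorm by $[f]^2=M^{-1}\sum_m|(f,\varphi_m)|^2$. From (18), and from Bessel's inequality with (16),

$$[f]\le C\|f\|_\infty,\qquad[f]^2\le\frac{Cv\delta^{-2}}{M}\|f\|^2\le\frac{C\|f\|^2}{R\mu\delta}.\tag{19}$$

By (17), $[b]\ge c_1R^{-1/2}$. By (12) and (16), $\mathbb E[\zeta]^2\le C\delta$. Since $R$ is bounded, (19) gives $[f_1]+[f_2]\le c_1R^{-1/2}/4$ when $c_0$ is small.

With high probability all the functions $f$ in the lemma satisfy $\|f\|\le C$, and then $[f1_{\mathbb T\setminus U}]\le C\delta$ by (18). Therefore, with high probability,

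$$[f1_U]\ge\tfrac12c_1R^{-1/2}.$$

Apply the two inequalities (19) to $f1_U$, and decrease $c_0$ if necessary. ∎

To prove Proposition 3, take $f_1=u-u^*$ and $f_2=\hat y_{\rm RWI}-u$. By Lemma 3, with high probability $\|f_1\|^2\le C\rho\delta$ and $\|f_2\|_\infty=o(1)$. By Proposition 1b), $U$ contains a point of a ghost, and Lemma 4 with $\mu=\mu_0$ gives (8). At a cusp $R_n(\theta_*)=0$, and the choice $\mu=\delta^{1/3}+C\rho/c_0$ gives (9). ∎

### F. Proof of Proposition 4

Let $\zeta'$ be a centered stationary Gaussian field with frequencies in $\Omega$ and standard deviation $\sigma'$. By Bernstein's inequality, $\|\zeta'\|_\infty$ is at most twice the maximum of $|\zeta'|$ on a grid of $O(\sigma^{-2})$ points. A union bound gives

$$\Pr\{\|\zeta'\|_\infty>6\sigma'\sqrt L\}\le C\sigma^{5/2}.\tag{20}$$

Hence, with high probability, the random parts of all the $O(L)$ first-stage estimates are bounded by $6\sigma_{q,j}\sqrt L$ everywhere. Condition 1) gives

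$$c\sigma\le\sigma_{q,j}\le C\sigma h_j^{-\alpha-1},$$

where the lower bound comes from $k=0$. Also $\sigma^2Lh_1^{-2\alpha-2}=CL\delta^{1-\beta(2\alpha+2)}\to0$.

The kernels are smooth and $\sigma/h_1\le C\delta^{1/2-\beta}$ with $\beta<1/2$. So restricting the frequencies to $\Omega$ changes each kernel average of $y$ by $o(\sigma)$, uniformly. It follows that every interval with $h_j<d(x)$ contains $y(x)$.

Let $d(x)>h_1$ and let $j^*$ be the largest such index. Then $h_{j^*}\ge c\,d(x)$ and $j^+\ge j^*$. The intervals with indices $j^*$ and $j^+$ meet, so

$$|\hat y_{q,j^+}(x)-y(x)|\le\Gamma_1(2\sigma_{q,j^*}+\sigma_{q,j^+}).$$

This gives (10). At every $x$, the selected estimate is within $C\sigma\sqrt Lh_1^{-\alpha-1}=o(1)$ of $\hat y_{q,1}(x)$, which is bounded. Finally, the set $\{d\le t\}$ has area at most $Ct$, so

$$\|\hat y_{\rm RI}-y\|^2\le Ch_1+C\sigma^2Lh_1^{-2\alpha-1}\le Ch_1 .$$

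∎

### G. Proof of Proposition 5

a) Completing the square at each frequency gives

$$\mathcal R(T')-\mathcal R^*=\sum_\Omega(|VY|^2+\sigma^2)|T'-T|^2.$$

By (12), $\mathcal R^*\le C\delta$, so this sum is at most $C\rho\delta$. The output of $T'$ is $u^*+f_1+f_2$, where $f_1$ and $f_2$ have coefficients $(T'-T)VY$ and $\sigma(T'-T)\eta$. Thus $\|f_1\|^2\le C\rho\delta$, and (20) gives $\|f_2\|_\infty\le C\sqrt{\rho\delta L}\to0$ with high probability. Apply Lemma 4 as in the proof of Proposition 3.

b) Since $\kappa\ge3$, the function $W$ belongs to the Sobolev space $H^2(\mathbb R^2)$. It is therefore the Fourier transform of an integrable kernel, whose integral is $W(0)=1$. The convolution of $y$ with this kernel at scale $\delta$ is bounded, and it converges uniformly to $y$ on compact sets that miss the edges. Restriction to $\Omega$ changes it by at most

$$C\sum_{|k|>1/\sigma}(\delta|k|)^{-\kappa}|k|^{-3/2}\le C\sigma^{\kappa-5/2}\to0 .$$

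The bound (12) also holds for $T^\circ$ and its bias. By (20), the random part is uniformly $O(\sqrt{\delta L})$ with high probability.

For the risks, put $J(s,p)=s^{\kappa-3}p/(s^\kappa+p)$. Direct calculation gives

$$|F|^2+H^2=J(s,|S|^2),\qquad\big\langle(1-W)^2s^{-3}|S|^2+W^2s^{2\alpha}\big\rangle=J(s,P).$$

By scaling, $\int_0^\infty J(s,p)\,s\,ds=C_\kappa p^{1-1/\kappa}$. Hence (4) and (12)–(14) yield

$$\lim\frac{\mathcal R(T^\circ)}{\mathcal R^*}=\frac{\int_0^{2\pi}P^{1-1/\kappa}\,d\theta}{\int_0^{2\pi}\langle|S|^{2-2/\kappa}\rangle\,d\theta}.$$

The sharp Khinchin inequality of König and Kwapień [16] (see also [17, Sec. 1.1]) states that, for $1\le p\le2$,

$$\Big\langle\Big|\sum_ja_je^{-i\phi_j}\Big|^p\Big\rangle\ge\Big(\sum_j|a_j|^2\Big)^{p/2}\int_0^\infty t^{p/2}e^{-t}dt .$$

Take $p=2-2/\kappa\in[4/3,2)$. The last integral is Euler's gamma function at $1+p/2$. This function increases on $[5/3,2]$ and exceeds $0.9027$ at $5/3$, which proves (11). ∎
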